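# Uniform Posterior Consistency and Contraction Rates for Poisson Processes: Necessary and Sufficient Conditions on Lévy Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2002) proved that Lévy process priors with a regular Lévy density give consistent posteriors for the cumulative intensity of a Poisson process, provided the true cumulative intensity is continuous. We remove the continuity assumption. We work on a bounded time interval, with Lévy priors that have no drift or fixed jumps and satisfy two mild nondegeneracy assumptions. We give explicit conditions on the Lévy measure that are necessary and sufficient for consistency, and for contraction at each rate $n^{-\alpha}$, $0<\alpha\le1/2$, uniformly over all cumulative intensities of total mass at most a given $M\ge1$. In particular, we identify all priors in this class that attain the minimax rate $n^{-1/2}$.

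## 1. Introduction

Recurrent failures and other repeated events are commonly modelled by Poisson processes. Nonparametric Bayesian inference for their cumulative intensity goes back to Lo (1982), and Kim (1999) showed that Lévy processes, including the beta processes of Hjort (1990), form a conjugate class of priors. In Kim's formulation the cumulative intensity may jump, so that events can occur at fixed times with positive probability.

The large sample theory of these priors concentrates on continuous truths, although the priors themselves are carried by pure jump functions. For right censored data, Kim and Lee (2001) gave sufficient conditions for consistency, and a necessary and sufficient condition within a family extending the beta processes. Kim (2002) carried the sufficient conditions over to Poisson processes. Again for censored data and continuous truths, Kim and Lee (2004) obtained rates and a Bernstein–von Mises theorem from a Hölder condition on the small jumps of the prior. The rates of Belitser et al. (2015) and Donnet et al. (2017) concern absolutely continuous cumulative intensities. Truths with infinitely many atoms were studied for Pitman–Yor priors by Franssen and van der Vaart (2022).

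Here we consider all cumulative intensities at once. Theorem 1 extends Kim's theorem to discontinuous truths, under a weaker condition on the prior and an unavoidable support condition. Under assumptions (P1) and (P2) below, Theorem 2 characterizes uniform consistency, and Theorem 3, the main result, characterizes each uniform rate $n^{-\alpha}$, $0<\alpha\le 1/2$. The criterion compares the masses given to the two halves of an interval of jump sizes.

Several ideas come from elsewhere. Bounds valid for every sample were proved for multinomial probabilities by Diaconis and Freedman (1990), and in relative error by Fudenberg et al. (2017). Comparison of adjacent intervals is classical in the theory of quasisymmetric functions (Beurling and Ahlfors 1956, Carleson 1967; see Doubtsov and Nicolau 2002 for its relation to smoothing by a kernel). Our last lemma adapts the rescaling method of Simon (1997).

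Section 2 describes the model and the posterior. Section 3 contains the theorems and examples, and Section 4 the proofs.

## 2. The model and Lévy processes

Fix $\tau>0$ and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. A *cumulative intensity* is a finite, nondecreasing, right continuous function $\Lambda$ on $[0,\tau]$ with $\Lambda(0)=0$ and $\Delta\Lambda\le1$. A counting process $N$ is a Poisson process with cumulative intensity $\Lambda$ if $N-\Lambda$ is a martingale. Equivalently, $N$ is an ordinary Poisson process whose mean is the continuous part of $\Lambda$, plus independent Bernoulli$(\Delta\Lambda(s))$ events at the jump times of $\Lambda$ (Jacod and Shiryaev 1987).

The data $D_n=(N_1,\dots,N_n)$ are i.i.d. with true cumulative intensity $\Lambda^*$. Put $\bar N_n=n^{-1}\sum_iN_i$ and $K_s=\sum_i\Delta N_i(s)$.

The prior is a nondecreasing Lévy process with no drift, no fixed jumps and jumps at most 1. Its Lévy measure can be written as
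$$\nu(ds,dx)=x^{-1}G_s(dx)\,\Lambda_0(ds),$$
where $\Lambda_0$ is a finite nonatomic measure on $(0,\tau]$ and each $G_s$ is a probability measure on $(0,1]$. We write $G_s(x)=G_s((0,x])$. Throughout we assume

**(P1)** $\inf_s\int(1-x)\,G_s(dx)>0$.

The posterior $\Pi(\cdot\mid D_n)$ is the law of
$$\Lambda(t)=Z_n(t)+\sum_{s\le t:\,K_s\ge1}J_s. \tag{1}$$
The terms are independent, $Z_n$ has Lévy measure $(1-x)^n\nu(ds,dx)$, and $J_s$ has law $Q^s_{K_s,n}$, where
$$Q^s_{k,n}(dx)\propto x^{k-1}(1-x)^{n-k}G_s(dx).$$
This is the formula of Kim (1999). For general $G_s$ it follows from the marking theorem for Poisson random measures, on marking each jump $(s,x)$ with $n$ independent Bernoulli$(x)$ variables. We always use this version of the posterior.

For necessity in Theorems 2 and 3 we also assume

**(P2)** every weak neighbourhood of every $G_s$ contains $G_t$ for infinitely many $t$.

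**Remark.** If $\Lambda^*$ jumps at $s$, then (1) involves $G_s$ at that single time, which the prior does not determine. Assumption (P2) excludes isolated choices. It holds when $s\mapsto G_s$ is weakly continuous, and it can always be arranged without changing the prior. Indeed, fix a countable base of the weak topology. Only countably many $s$ have $G_s$ in a basic set with countable preimage. Replace $G_s$ at these times by $G_{s_0}$, for some other time $s_0$.

## 3. Main results

Kim (2002) takes $G_s(dx)=g_s(x)dx$, takes $\Lambda_0$ with a bounded positive density, and assumes

**(C1)** $\sup_{s,x}(1-x)g_s(x)<\infty$;

**(C2)** $g_s(x)\to h(s)$ uniformly in $s$ as $x\downarrow0$, with $h$ bounded away from $0$ and $\infty$.

He proves that the posterior is consistent at every continuous $\Lambda^*$. That is, $\Pi(\|\Lambda-\Lambda^*\|>\eta\mid D_n)\to0$ almost surely for each $\eta>0$.

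An *interval* will mean a set $B=(a,b]\subset(0,1]$ of length $\ell=|B|>0$. Its left and right halves are $B^-$ and $B^+$. For a given $0<\alpha\le1/2$ put
$$u(B)=\frac{b}{1-a}\Big(\frac b\ell\Big)^{1/\alpha-2}.$$
Our conditions are the following.

**(R)** $\inf_sG_s(x)>0$ for every $x>0$, and $\sup_s|G_s(\lambda x)/G_s(x)-\lambda|\to0$ as $x\downarrow0$ for every $\lambda\in(0,1)$.

**(S)** $\inf_sG_s(B)>0$ for every interval $B$.

**(H$_\alpha$)** Each $G_s$ charges every interval, and there is $C$ such that, for all $s$ and $B$,
$$\Big|\log\frac{G_s(B^+)}{G_s(B^-)}\Big|\le C\{u(B)^\alpha+u(B)\}.$$

**Theorem 1.** *Assume (R), and let $\Lambda^*$ be any cumulative intensity. The posterior is consistent at $\Lambda^*$ if and only if $\Delta\Lambda^*(s)$ lies in the support of $G_s$ whenever $\Delta\Lambda^*(s)>0$.*

Since (C2) implies (R), which implies (P1), this contains Kim's theorem and shows that (C1) is not needed.

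Now fix $M\ge1$. With suprema over all cumulative intensities satisfying $\Lambda^*(\tau)\le M$, define
$$\pi_n(\eta)=\sup E_{\Lambda^*}\Pi(\|\Lambda-\Lambda^*\|>\eta\mid D_n),\qquad
\beta_n=\sup\big|E_{\Lambda^*}E(\Lambda(\tau)\mid D_n)-\Lambda^*(\tau)\big|.$$
Thus $\beta_n$ is the largest bias of the Bayes estimator of the total mass. We also consider the bound
$$E(\|\Lambda-\bar N_n\|\mid D_n)\le\varepsilon_n\{1+\bar N_n(\tau)\}\quad\text{for every $n$ and every data set.} \tag{2}$$

**Theorem 2.** *Under (P1) and (P2), the following are equivalent.*

- (a) *(R) and (S) hold.*
- (b) *(2) holds for some $\varepsilon_n\to0$.*
- (c) *$\pi_n(\eta)\to0$ for every $\eta>0$.*
- (d) *$\beta_n\to0$.*

**Theorem 3.** *Let $0<\alpha\le1/2$. Under (P1) and (P2), the following are equivalent.*

- (a) *(H$_\alpha$) holds.*
- (b) *(2) holds with $\varepsilon_n=Cn^{-\alpha}$ for some $C$.*
- (c) *$\pi_n(M_nn^{-\alpha})\to0$ whenever $M_n\to\infty$.*
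- (d) *$\beta_n=O(n^{-\alpha})$.*

In both theorems, (a) implies the other statements without (P2). The converses use discontinuous truths, and we do not claim them for the subclass of continuous truths.

No rate faster than $n^{-1/2}$ is possible, because the problem includes estimation of a Poisson mean. For $\alpha=1/2$, the quantity $u^{1/2}+u$ is comparable to $\sqrt b/(1-a)$. So under (P1) and (P2), the posterior attains the minimax rate exactly when
$$\Big|\log\frac{G_s(B^+)}{G_s(B^-)}\Big|\le\frac{C\sqrt b}{1-a}\qquad\text{for all $s$ and all }B=(a,b].$$

**Example 1.** Suppose (C2) holds with $|g_s(x)-h(s)|\le Cx^\alpha$ near 0, and $G_s(B^+)/G_s(B^-)$ is bounded away from $0$ and $\infty$. Then (H$_\alpha$) holds, because $u(B)\ge b$. With $\alpha=1/2$, this covers beta processes whose concentration function is bounded away from $0$ and $\infty$. For $g_s(x)\propto1+x^\gamma$, $0<\gamma\le1/2$, the intervals $(0,b]$ show that the best exponent is $\alpha=\gamma$. This agrees with the rate found by Kim and Lee (2004).

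**Example 2.** Let $g_s(x)\propto\exp(-|x-1/2|^{-\gamma})$, $\gamma>0$. This smooth density has full support and meets the conditions of Kim and Lee's root-$n$ theorem. Yet the uniform rate $n^{-\alpha}$ holds if and only if $\alpha\le1/(2+\gamma)$. Indeed, the logarithm in (H$_\alpha$) is $O(b)$ for $b\le1/4$, is always $O(\ell^{-\gamma})$, and has exact order $\ell^{-\gamma}$ for short intervals with $B^-$ centred at $1/2$.

**Example 3.** A singular Lévy measure can attain the minimax rate. We use a construction in the style of Kahane (1969). Give the block $(2^{-j},2^{1-j}]$, $j\ge1$, mass $2^{-j}$. Divide it repeatedly into four equal cells with mass proportions $(\frac14,\frac14+t_j,\frac14-t_j,\frac14)$, where $t_j=2^{-j/2}/8$. The resulting $G_s=G$ is singular, by the law of large numbers for digits.

Summing a geometric series shows that on each cell $G$ differs from its chord by $O(t_j)$ times the mass of the cell. Hence $G(x)=x+O(x^{3/2})$, which with full support gives (H$_{1/2}$) for $\ell\ge b/4$. If $\ell<b/4$, cover $B$ by boundedly many consecutive cells with lengths in $(\ell/16,\ell/4]$. Since the outer proportions are $1/4$, neighbouring cells have mean densities in ratio $e^{O(\sqrt b)}$. So (H$_{1/2}$) holds in this case too.

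## 4. Proofs of Theorems 1–3

We usually omit $s$. Constants $c,C>0$ may change from line to line, but do not depend on $s,k,n$ or the intervals. For $1\le k\le n$, write $p=k/n$ and $L(x)=x^{k-1}(1-x)^{n-k}$, and let $m(k,n)$ be the mean of $Q_{k,n}$. Put $Q_{0,n}=\delta_0$ and $m(0,n)=0$.

For $n\ge2$, the maximum $L^*$ of $L$ is attained at $p'=(k-1)/(n-1)$. In terms of the Kullback–Leibler divergence between Bernoulli laws,
$$L(x)=L^*e^{-(n-1)\mathrm{KL}(p',x)},\qquad 2(x-p')^2\le \mathrm{KL}(p',x)\le\frac{(x-p')^2}{x(1-x)}. \tag{3}$$
Lemmas 1–5 give sufficiency, and Lemmas 6–9 give necessity.

**Lemma 1.** *Assume (R). For every $\gamma>0$ there is $\eta>0$ such that $p\le\eta$ implies $|m(k,n)-p|\le\gamma p$ and $\int x^2dQ_{k,n}\le3p^2$ for all $s$.*

*Proof.* It suffices to consider sequences of $(s,k,n)$ with $p\to0$ and with $k$ either constant or tending to infinity. Put $F(y)=G(py)/G(p)$. By (R), $F(y)\to y$. Also $G(2x)\le CG(x)$ for all $x$, so $F(y)\le C(1+y)^C$.

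Under $Q_{k,n}$, the law of $x/p$ is proportional to $w\,dF$ on $(0,1/p]$, where
$$w(y)=y^{k-1}\Big(\frac{1-py}{1-p}\Big)^{n-k}\le e^{1-y}(ye^{1-y})^{k-1}.$$
On bounded sets the ratio of the two sides is $e^{O(kp)}$. If $k$ is constant, the first two moments therefore converge to those of a gamma law, namely $1$ and $1+1/k$. If $k\to\infty$, then $\int w\,dF\ge e^{-o(k)}$, whereas $\int_{|y-1|>\zeta}(1+y^2)w\,dF$ is exponentially small in $k$ for each $\zeta>0$. Both moments then tend to 1. ∎

**Lemma 2.** *As $n\to\infty$, $\int|x-p|\,dQ_{k,n}\to0$ in each of the following cases:*

- (i) *$s$ is fixed and $p\to q\in(0,1)\cap\operatorname{supp}G$;*
- (ii) *$s$ is fixed, $k=n$ and $1\in\operatorname{supp}G$;*
- (iii) *uniformly in $s$ and $p\ge\eta$, for fixed $\eta>0$, if (S) holds.*

*Proof.* We argue as Diaconis and Freedman (1990) do. By (3),
$$Q_{k,n}(|x-p'|>\zeta)\le e^{-(n-1)\zeta^2}\big/G\{x:\mathrm{KL}(p',x)\le\zeta^2\}.$$
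For large $n$, the set in the denominator contains a fixed neighbourhood of $q$ in case (i), and of 1 in case (ii). In case (iii) it contains an interval of fixed length, because $\mathrm{KL}(p',x)\le(p'-x)/x$ for $x<p'$. Hence it contains one of finitely many fixed intervals. In every case the denominator is bounded below. ∎

For an interval $B$, let $l_B$ be the affine function that agrees with $G$ at $a$ and $b$. Define
$$\omega(B)=\frac{\sup_{[a,b]}|G-l_B|}{G(B)}\le1,\qquad \delta(B)=b^{1-\alpha}\ell^{2\alpha-1}\ge b^\alpha.$$
Then $u(B)=\delta(B)^{1/\alpha}/(1-a)$. If $B'\subset B$ and $|B'|\ge\kappa|B|$, then
$$u(B')\le\kappa^{1-1/\alpha}u(B),\qquad \sup_{[a,b]}|G-l_{B'}|\le4\kappa^{-1}\omega(B)G(B). \tag{4}$$
The first bound uses $1-a'\ge\kappa(1-a)$, where $a'$ is the left end of $B'$. The second holds because $l_B-l_{B'}$ is affine and is bounded by $\omega(B)G(B)$ at both ends of $B'$.

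**Lemma 3.** *(H$_\alpha$) holds if and only if, for all $s$ and $B$,*
$$G(B)\le e^{C(1+u(B))}G(B^\pm) \tag{5}$$
*and*
$$\omega(B)\le C\delta(B). \tag{6}$$

*Proof.* Assume (H$_\alpha$). Then (5) is immediate, and (6) is trivial for $b>1/2$. Let $b\le1/2$. Every dyadic subinterval $I$ of $B$ of generation $j$ satisfies
$$\frac{|G(I^+)-G(I^-)|}{G(I)}\le Cu(I)^\alpha\le\delta_j:=C_12^{j(1-2\alpha)}\delta(B).$$
Let $j_0\le\infty$ be the first $j\ge 0$ with $\delta_j>2^\alpha-1$. For $j\le j_0$, intervals of generation $j$ have mass at most $2^{-j(1-\alpha)}G(B)$. Let $G^{(j)}$ be the linear interpolant of $G$ on the grid of generation $j$. For these $j$, on $[a,b]$,
$$|G^{(j+1)}-G^{(j)}|\le C_12^{-j\alpha}\delta(B)G(B),\qquad |G-G^{(j)}|\le2^{-j(1-\alpha)}G(B).$$
If $j_0<\infty$, then $\delta_{j_0}>2^\alpha-1$ gives $2^{-j_0(1-\alpha)}\le C\delta(B)$. Summing over $j<j_0$ proves (6), whether or not $j_0$ is finite.

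Conversely, (5) implies that $G$ charges all intervals. If the right side of (6) is at most $1/4$, then (6) at the midpoint bounds the logarithm in (H$_\alpha$) by $C\delta(B)\le Cu(B)^\alpha$. Otherwise $u(B)\ge c$, and (5) bounds it by $Cu(B)$. ∎

Iterating (5) down to a dyadic subinterval of $B$ contained in $B'$, and using (4), gives
$$G(B)\le e^{C_\kappa(1+u(B))}G(B')\qquad(B'\subset B,\ |B'|\ge\kappa|B|). \tag{7}$$

**Lemma 4.** *Assume (5), and put $h=p\max(k^{-1/2},n^{-\alpha})$. Then $\int(x-p)^2dQ_{k,n}\le Ch^2$.*

*Proof.* We may take $n\ge2$. Note that $1/n\le h\le p$. Put $\bar p=1-p+h\le1$ and $v=nh^2/(p\bar p)\ge1$. Define
$$B_0=(p-h/2,p],\qquad B_j=(p-2^jh,p+2^jh]\cap(0,1]\quad(j\ge1).$$
If $2^jh\ge p$, then $u(B_j)\le1$. Otherwise $u(B_j)\le C(p/\bar p)(p/h)^{1/\alpha-2}\le Cv$, since $(p/h)^{1/\alpha}\le n$. By (7),
$$G(B_j)\le e^{Cvj}G(B_0). \tag{8}$$

We have $0\le p-p'=(1-p)/(n-1)\le1/n$ and $(\log L)'(x)=(n-1)(p'-x)/\{x(1-x)\}$. Suppose $t=|x-p|\ge2h$. Then $|x-p'|\ge t/2$. Also $x(1-x)\le(p+t)\bar p$ if $x>p$, and $x(1-x)\le p(1-p+t)$ if $x<p$. In both cases $|(\log L)'(x)|\ge v/(8h)$.

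For $x\in B_0$ we have $x\ge p/2$, $|x-p'|\le h$ and $|x-p'|\le3h(1-x)/\bar p$. With (3), these estimates give
$$L(x)\le L^*e^{-v(|x-p|/h-2)/8}\ \text{ on }[0,1],\qquad L\ge L^*e^{-6v}\ \text{ on }B_0. \tag{9}$$
By (8) and (9), $Q_{k,n}(B_{j+1}\setminus B_j)\le\exp(-2^j/16)$ for all $j$ larger than a constant. The lemma follows. ∎

If $k\le n^{2\alpha}/4$, then $p\le1/4$, $h=\sqrt k/n$ and $v\le4/3$. In this range put $\varphi(x)=(x-k/(n+1))L(x)$. Since $L$ is unimodal, (9) bounds its variation on $\{|x-p|\ge th\}$ by $CL^*e^{-ct}$. Hence, for every $r>0$,
$$|\varphi(0)|(1+p/h)^r+\int_0^1|\varphi'(x)|\,(1+|x-p|/h)^r\,dx\le C_rhL^*. \tag{10}$$

**Lemma 5.** *Assume (5), and suppose $\omega(B)\le A(\delta(B)+\theta)$ for all $B$, where $A\ge1$ and $\theta\ge0$. Then $d(k,n)=m(k,n)-k/(n+1)$ satisfies*
$$|d(k,n)|\le CA\,(kn^{-\alpha}+\theta\sqrt k)/n,$$
*with $C$ independent of $A$ and $\theta$.*

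*Proof.* For $k>n^{2\alpha}/4$ this follows from Lemma 4. Otherwise put $\rho=A(\sqrt k\,n^{-\alpha}+\theta)$. For $j\ge1$,
$$\delta(B_j)\le2^{j+1}p^{1-\alpha}h^{2\alpha-1}=2^{j+1}\sqrt k\,n^{-\alpha},$$
so $\omega(B_j)\le2^{j+1}\rho$. By (4) and (8), $R=G-l_{B_0}$ satisfies
$$|R(x)|\le C\rho\,G(B_0)(1+|x-p|/h)^C\qquad(0\le x\le1).$$
Since $\int_0^1\varphi\,dx=0$ and $\varphi(1)=0$,
$$d(k,n)\int L\,dG=\int\varphi\,dR=-\varphi(0)R(0)-\int_0^1\varphi'R\,dx.$$
By (10), the right side is at most $C\rho hL^*G(B_0)$ in absolute value. By (9), $\int L\,dG\ge cL^*G(B_0)$. Thus $|d(k,n)|\le C\rho h$. ∎

Call $(\varepsilon_n)$ *regular* if $\varepsilon_1=1$, $\varepsilon_n\downarrow0$ and $\sqrt n\,\varepsilon_n$ is nondecreasing. Then $n\varepsilon_n^2\ge1$, and $\varepsilon_j\le2\varepsilon_n$ for $j\ge n/2$. The sequence $n^{-\alpha}$ is regular. Every null sequence is $O(\varepsilon_n)$ for some regular sequence: bound it by a multiple of some $\gamma_n\downarrow0$ with $\gamma_1=1$, and take $\varepsilon_n=\max_{j\le n}\gamma_j\sqrt{j/n}$.

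Put $\mu_n(q)=E\,m(K,n)$, where $K\sim\mathrm{Bin}(n,q)$.

**Lemma 6.** *Assume (P2), and let $(\varepsilon_n)$ be regular. Suppose that $\beta_n=O(\varepsilon_n)$, or that $\pi_n(T\varepsilon_n)\le10^{-3}$ for some $T>0$ and all large $n$. Then*
$$|\mu_n(q)-q|\le Cq\varepsilon_n\qquad\text{for all $s$, $n$ and }0<q\le1. \tag{11}$$

*Proof.* Since $\mu_n(q)\le nq$, we may take $n$ large. Write $\varepsilon=\varepsilon_n$ and $r=\lfloor1/q\rfloor\ge1/(2q)$.

We use two kinds of truth. The first is $\Lambda^*=0$, under which $\Lambda=Z_n$. The second consists of $r$ jumps of size $q$, at distinct times $t$ for which $G_t$ approaches $G_s$ weakly, as (P2) allows. Under the joint law of data and posterior, the jumps of $\Lambda$ at these times converge in law to independent copies $J_1,\dots,J_r$ of $J$, where $J\mid K\sim Q_{K,n}$. The law of $Z_n$ does not depend on the data.

Under the first hypothesis we get $EZ_n(\tau)\le\beta_n$, and then $r|\mu_n(q)-q|\le2\beta_n$. This proves (11).

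Under the second hypothesis, the portmanteau theorem gives
$$P\Big(\max_j|J_j-q|\le2T\varepsilon,\ \Big|\sum_j(J_j-q)\Big|\le2T\varepsilon\Big)\ge0.998. \tag{12}$$
Put $T_1=2+4T$ and $e_0=(T_1+1)\varepsilon$. Let $X_j$ be $J_j-q$ clipped to $[-e_0,e_0]$, and let $S=\sum X_j$. Suppose $ES^2>2e_0^2$. Then
$$ES^4\le8(ES)^4+24(\operatorname{Var}S)^2+32e_0^2\operatorname{Var}S\le40(ES^2)^2.$$
The Paley–Zygmund inequality gives $P(|S|>e_0)\ge1/160$, contradicting (12). Hence $|EX_1|\le\sqrt2e_0/r\le Cq\varepsilon$.

It remains to bound the part removed by clipping. We claim that
$$\int(|x-p|-T_1\varepsilon)_+\,dQ_{k,n}\le Cp\varepsilon. \tag{13}$$
The laws $Q_{k,n}$ increase stochastically in $k$, by monotone likelihood ratio. Also $k$ is a median of $\mathrm{Bin}(n,k/n)$ (Kaas and Buhrman 1980). So (12) with $q=k/n$ yields
$$Q_{k,n}(|x-k/n|\le2T\varepsilon_n)\ge1/2\qquad\text{for all $k$ and all large }n. \tag{14}$$

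For the upper tail in (13), we may assume $p+T_1\varepsilon<1$. Take $j=\lfloor\frac n2\min(1,\varepsilon/p)\rfloor$. Then $k/(n-j)\le p+\varepsilon<1$. By (14), $Q_{k,n-j}(x\le z)\ge1/2$ for $z=p+(T_1-1)\varepsilon$. Since $Q_{k,n}\propto(1-x)^jQ_{k,n-j}$, we have $Q_{k,n}(x>z+t)\le2e^{-jt}$. The upper tail therefore contributes at most $2e^{-j\varepsilon}/j$. This is at most $8p/(n\varepsilon)\le8p\varepsilon$ if $\varepsilon\le p$, and at most $32/(n^2\varepsilon)\le32p\varepsilon$ otherwise.

For the lower tail, we may assume $z=p-T_1\varepsilon>0$. Take $j=\lfloor n\varepsilon/2\rfloor<k$. By (14), $Q_{k-j,n-j}(x\ge z)\ge1/2$. Since $Q_{k,n}\propto x^jQ_{k-j,n-j}$, we have $Q_{k,n}(x<z-t)\le2e^{-jt/p}$. This tail contributes at most $2p/j\le8p\varepsilon$, which proves (13).

Finally, (13) gives
$$E(|J-q|-e_0)_+\le Cq\varepsilon+\varepsilon^{-1}E(K/n-q)^2\le Cq\varepsilon.$$
Together with the bound on $EX_1$, this proves (11). ∎

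**Lemma 7.** *If (11) holds for a regular sequence, then (R) and (S) hold, and*
$$\int|x-p|\,dQ_{k,n}\le C(\sqrt k+k\varepsilon_n)/n. \tag{15}$$

*Proof.* Put $\Delta_l=m(l,n)-m(l-1,n)\ge0$, and let $U_l\sim\mathrm{Beta}(l,n+1-l)$. Then $\mu_n(q)=\sum_l\Delta_lP(U_l\le q)$. The beta moments give
$$E\big(\sqrt{nU_l}-\sqrt l\big)^4\le l^{-2}E(nU_l-l)^4\le C.$$
In particular, $|\sqrt{nU_l}-\sqrt l|<C_1$ with probability at least $1/2$. Applying (11) at $(i-C_1)_+^2/n$ and at $\min\{1,(i+1+C_1)^2/n\}$ gives
$$\sum_{i\le\sqrt l<i+1}\Delta_l\le C(i+i^2\varepsilon_n)/n\qquad(1\le i\le\sqrt n).$$
By Markov's inequality, $|1\{l\le k\}-P(U_l\le p)|\le C(1+|\sqrt l-\sqrt k|)^{-4}$. Summing over the blocks bounds $|m(k,n)-\mu_n(p)|$ by $C(\sqrt k+k\varepsilon_n)/n$. By (11), the same bound holds for $|m(k,n)-p|$.

Take $r=\lceil\sqrt k\rceil$. For a suitable $z=p+C(\sqrt k+k\varepsilon_n)/n$,
$$\int x^r\,dQ_{k,n}=\prod_{i=0}^{r-1}m(k+i,n+i)\le z^r.$$
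Since $(t-1)_+\le t^r/r$, we get $\int(x-z)_+dQ_{k,n}\le z/r\le C\sqrt k/n$. Now (15) follows from $|x-p|=2(x-p)_+-(x-p)$.

Next we follow the usual proof of Karamata's Tauberian theorem. Dividing (11) by $q$ and letting $q\downarrow0$ gives $n\,m(1,n)\to1$, uniformly in $s$. The numbers $c_n=\int(1-x)^{n-1}dG$ satisfy $c_{n+1}/c_n=1-m(1,n)$. Hence
$$c_n^{-1}\int(1-x)^{\lambda n}dG\to1/\lambda\qquad(\lambda>0),$$
uniformly in $s$. The left side is the Laplace transform of the image of $G/c_n$, restricted to $(0,1)$, under $x\mapsto-n\log(1-x)$. Convergence of Laplace transforms implies convergence of distribution functions at continuity points (Feller 1971, XIII.1, Theorem 2a). Thus $G_{s_n}(1-e^{-y/n})/c_n\to y$ along every sequence $s_n$, locally uniformly in $y$ by monotonicity. This proves the limit in (R).

Given $B$, use (15) to fix $k,n$ with $Q_{k,n}(B)\ge1/2$ for all $s$. Then $G_s(B)\ge\frac12\int L\,dG_s$. If these integrals had infimum zero, some sequence $G_{s_i}$ would converge weakly on $[0,1]$ to a law carried by $\{0,1\}$. By (P1), this law would charge 0. Then $G_{s_i}(x/2)/G_{s_i}(x)\to1$ for every $0<x<1$, contradicting the limit just proved. So (S) holds, and with it the rest of (R). ∎

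**Lemma 8.** *If (11) holds with $\varepsilon_n=n^{-\alpha}$, then (5) holds.*

*Proof.* We first prove (7) under the extra assumption $\min(a,1-b)\ge\kappa\ell$. Take
$$n=\big\lceil C_1\max\{(b/\ell)^{1/\alpha},\,b/\ell^2\}\big\rceil.$$
If $C_1=C_1(\kappa)$ is large, some $p=k/n$ lies in the middle third of $B'$, and (15) gives $Q_{k,n}(B')\ge1/2$. Thus $G(B)\inf_BL\le2G(B')\sup_BL$. On $B$ we have $|(\log L)'|\le(n\ell+1)/\{a(1-b)\}$. So the oscillation of $\log L$ on $B$ is at most
$$\frac{C_\kappa n\ell^2}{b(1-a)}\le C_\kappa\Big(u(B)+\frac1{1-a}\Big)\le C_\kappa(1+u(B)).$$
This proves the interior case of (7).

For $0<x\le1/4$ we also have
$$G(x)\le CG((x,2x]),\qquad G((1-2x,1-x])\ge\exp(-Cx^{1-1/\alpha}). \tag{16}$$
The first bound follows from (R) and (S). The second follows from (S) if $x>1/8$. If $x\le1/8$, the interior case applied to $(1-4x,1-x]$ gives
$$G((1-4x,1-2x])\le\exp(Cx^{1-1/\alpha})\,G((1-2x,1-x]).$$
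Iterating, and summing the geometric series of exponents, completes (16).

For general $B$, put $x=\ell/4$ and $I=B\cap(x,1-x]$. Both $I\cap B^\pm$ have length at least $\ell/4$. So the interior case and (4) give $G(I)\le e^{C(1+u(B))}G(B^\pm)$.

If $a<x$, then $(x,2x]\subset I$, so $G(x)\le CG(I)$. If $b>1-x$, then $(1-2x,1-x]\subset I$ and $u(B)\ge c\ell^{1-1/\alpha}$, so $G((1-x,1])\le1\le e^{Cu(B)}G(I)$. Adding these bounds proves (5). ∎

The last lemma recovers the fine behaviour of $G$ from the averaged information in (11).

**Lemma 9.** *If (11) holds with $\varepsilon_n=n^{-\alpha}$, then (6) holds.*

*Proof.* By Lemma 8 we may use (5), (7) and Lemma 5.

*Step 1: nearly extremal intervals.* For $\theta>0$, put $A=\sup_{s,B}\omega(B)/(\delta(B)+\theta)\le1/\theta$. Suppose (6) fails. Then $A\to\infty$ along a sequence $\theta\downarrow0$. For each term choose $s$ and $B=(a,b]$ with
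$$w:=\omega(B)\ge A(\delta+\theta)/2,\qquad\delta:=\delta(B).$$
All limits below are along this sequence or a subsequence. We have $\delta/w\to0$, hence $\delta\to0$ and $b\to0$. For every interval $I$,
$$\omega(I)\le2w\max\{1,\delta(I)/\delta\}. \tag{17}$$
Take $n=\lceil b/\ell^2\rceil\to\infty$. Then $\sqrt{b/n}\sim\ell$ and $bn^{-\alpha}\sim\ell\delta$. Lemma 5 gives
$$|d(k,n)|\le Cw\ell\,\{1+k/(nb)\}\qquad(0\le k\le n). \tag{18}$$

We may assume that $w$ converges and that one of two cases occurs.

- In the *normal case*, $b/\ell\to\infty$. Put $x_0=a$ and $Y=\mathbb R$.
- In the *Poisson case*, $b/\ell\to\gamma\in[1,\infty)$. Put $x_0=0$ and $Y=[0,\infty)$.

For $x_0+\ell y\in[0,1]$ define
$$F(y)=\frac{G(x_0+\ell y)-G(x_0)}{G(B)},\qquad\Psi(y)=\frac{F(y)-y}{w}.$$

*Step 2: a limit that is not affine.* Let $B(t)=(x_0-t\ell,x_0+t\ell]\cap(0,1]$. For $t$ larger than a constant, $B\subset B(t)$ and $\delta(B(t))\le(1+t)\delta$. Also $u(B(t))\le C$, because $B(t)$ either starts at 0, or ends before $2b$ and has $\delta(B(t))\le 2\delta$. By (7), $G(B(t))\le Ct^CG(B)$. Then (4) and (17) give
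$$|F(y)|+|\Psi(y)|\le C(1+|y|)^C. \tag{19}$$

Fix $t$ and $j$, and let $I$ range over the dyadic subintervals of $B(t)$ of generation $j$. They satisfy $\delta(I)\le C_t2^{j(1-2\alpha)}\delta$. On the rescaled $B(t)$, the distance from $\Psi$ to its linear interpolant on this grid is
$$\max_I\frac{\omega(I)G(I)}{wG(B)}.$$
If $w\to0$, then $F(y)\to y$ locally uniformly by (19). So eventually $G(I)/G(B)\le C_t2^{-j}$, and (17) bounds the distance by $C_t2^{-2\alpha j}$. If $\lim w>0$, note that eventually $u\le1$ on the first $j$ generations. Then (5) bounds the distance by $C_t(1-c)^j$.

Both bounds tend to zero as $j\to\infty$, and for fixed $t,j$ the interpolants are uniformly bounded and uniformly Lipschitz. Hence, along a subsequence, $\Psi\to\Psi_\infty$ and $F\to F_\infty$ locally uniformly on $Y$, with continuous limits.

The function $F$ increases by 1 over the rescaled $B$, so $F_\infty$ is not constant. The function $\Psi$ takes the same value at both ends of the rescaled $B$, and the supremum of its deviation from that value between them is 1. So $\Psi_\infty$ is not affine.

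*Step 3: the limit of the bias.* Let $f_k$ be the density of $(U_k-x_0)/\ell$, where $U_k\sim\mathrm{Beta}(k,n+1-k)$. Let $y_k$ be its mean and put $\varphi_k(y)=(y-y_k)f_k(y)$. Since $\int\varphi_k\,dy=0$,
$$\frac{d(k,n)}{w\ell}=\frac{\int\varphi_k\,d\Psi}{\int f_k\,dF}.$$

In the normal case, let $k$ vary so that $(k/n-a)/\ell\to z\in\mathbb R$, and let $f$ be the $N(z,1)$ density. In the Poisson case, where $n\ell\to\gamma$, fix $k=z\ge1$ and let $f$ be the gamma density with shape $z$ and rate $\gamma$. In both cases, Stirling's formula and the formula for $(\log L)'$ give $f_k\to f$ and $f_k'\to f'$ locally uniformly.

Moreover, eventually $k\le n^{2\alpha}/4$, and $\sqrt k/(n\ell)$ has a positive finite limit. So (9), (10) and (19) make the tails of the integrals uniformly negligible. Integration by parts in the numerator produces no boundary term, because $2\le k<n$ in the normal case and $\Psi(0)=0$ in the Poisson case. Writing $\bar y$ for the mean of $f$, we obtain
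$$\frac{d(k,n)}{w\ell}\to\xi(z):=-\frac{\int_Y\{(y-\bar y)f(y)\}'\,\Psi_\infty(y)\,dy}{\int_Y f\,dF_\infty}. \tag{20}$$
The denominator is positive. In the normal case, $\xi$ is continuous, and it is bounded by (18). In the Poisson case, put $\xi(0)=0$; then $|\xi(z)|\le C(1+z)$.

*Step 4: the contradiction.* Fix $y$ in the interior of $Y$, put $q=x_0+\ell y=O(b)$, and let $K\sim\mathrm{Bin}(n,q)$. By (11),
$$E\,d(K,n)=\mu_n(q)-\frac{nq}{n+1}=O(bn^{-\alpha})=O(\ell\delta)=o(w\ell).$$
By (18), $d(K,n)/(w\ell)$ is bounded in $L^2$. In the normal case, $(K/n-a)/\ell$ converges in law to $W\sim N(y,1)$. In the Poisson case, $K$ converges in law to $W\sim\mathrm{Poisson}(\gamma y)$. By (20) and uniform integrability, $E\,\xi(W)=0$ for every such $y$. Both families are complete, so $\xi\equiv0$.

In the normal case, this says that the convolution of the tempered distribution $\Psi_\infty''$ with the standard normal density is zero. The Fourier transform of that density has no zeros, so $\Psi_\infty$ is affine.

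In the Poisson case, it says that
$$\int_0^\infty(y^ke^{-\gamma y})''\,\Psi_\infty(y)\,dy=0\qquad\text{for all }k\ge1.$$
So all derivatives of positive order of the analytic function $\lambda\mapsto\lambda^2\int_0^\infty e^{-\lambda y}\Psi_\infty(y)dy$ vanish at $\gamma$. This function is therefore constant, and $\Psi_\infty$ is linear.

Both conclusions contradict Step 2. ∎

**Proof of Theorem 1.** Put $p_s=K_s/n$, so that $\sum_sp_s=\bar N_n(\tau)$. Split the observed event times into any two sets $S_1$ and $S_2$. By (1) and Doob's inequality, with all moments taken under the posterior,
$$E\|\Lambda-\bar N_n\|\le EZ_n(\tau)+\sum_{S_1}E|J_s-p_s|+\sum_{S_2}|EJ_s-p_s|+2\Big(\sum_{S_2}\operatorname{Var}J_s\Big)^{1/2}. \tag{21}$$
The first term equals $\iint(1-x)^nG_s(dx)\Lambda_0(ds)$, which tends to zero by dominated convergence.

Fix $\gamma>0$ and take $\eta\le\gamma^2$ from Lemma 1. If $p_s\le\eta$ on $S_2$, the last two terms of (21) sum to at most
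$$\gamma\bar N_n(\tau)+2\{3\eta\bar N_n(\tau)\}^{1/2}\le3\gamma\{1+\bar N_n(\tau)\}. \tag{22}$$

The strong law and the Glivenko–Cantelli argument for monotone functions give $\|\bar N_n-\Lambda^*\|\to0$ almost surely. Hence $\sup_s|p_s-\Delta\Lambda^*(s)|\to0$. Let $S_1$ consist of the observed times in the finite set $\{s:\Delta\Lambda^*(s)>\eta/2\}$. Eventually $p_s\le\eta$ at all other times.

Under the support condition, the sum over $S_1$ tends to zero by Lemma 2(i) and (ii), since $K_s=n$ almost surely when $\Delta\Lambda^*(s)=1$. As $\gamma$ is arbitrary, the posterior is consistent.

Conversely, suppose $\Delta\Lambda^*(s)>0$ lies at distance $\zeta>0$ from the support of $G_s$. Almost surely $K_s\ge1$ eventually, and then $\|\Lambda-\Lambda^*\|\ge\zeta/2$ with posterior probability one. ∎

**Proof of Theorem 2.** Assume (a), and use (21) with $S_1=\{s:p_s>\eta\}$. This set has at most $\bar N_n(\tau)/\eta$ elements. By Lemma 2(iii), its contribution is $o(1)\bar N_n(\tau)$, uniformly in the data. Together with (22), this proves (b).

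We have $E_{\Lambda^*}\bar N_n(\tau)=\Lambda^*(\tau)$, and Doob's inequality gives
$$E_{\Lambda^*}\|\bar N_n-\Lambda^*\|\le2\sqrt{M/n}. \tag{23}$$
So (b) implies (c) and (d).

If (c) holds, then $\pi_n(\varepsilon_n)\to0$ for some null sequence. Thus either (c) or (d) gives the hypothesis of Lemma 6 for some regular sequence. Lemma 7 then gives (a). ∎

**Proof of Theorem 3.** Assume (a). Applying (H$_\alpha$) to $(0,x]$ gives $G(x/2)\le\frac12e^{Cx^\alpha}G(x)$. Iteration yields $G(x)\le Cx$, so $EZ_n(\tau)\le C/n$. Lemmas 3, 4 and 5, the last with $\theta=0$, give
$$|EJ_s-p_s|\le Cp_sn^{-\alpha},\qquad\operatorname{Var}J_s\le Cp_sn^{-2\alpha}.$$
Now (21) with $S_1$ empty proves (b). By (23) and the unbiasedness of $\bar N_n(\tau)$, (b) implies (c) and (d).

If (c) holds, then $\pi_n(Tn^{-\alpha})\le10^{-3}$ for some $T$ and all large $n$, since otherwise a slowly increasing $M_n$ would violate (c). So by Lemma 6, either (c) or (d) gives (11) with $\varepsilon_n=n^{-\alpha}$. Lemmas 8 and 9 give (5) and (6), and Lemma 3 gives (a). ∎
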